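# Weight decay in deep ResNet: one neuron per layer and a sorting problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field description of a deep residual network (ResNet), each layer holds a probability distribution of neurons. We ask what this distribution is at a local minimizer of the loss with weight decay. We treat tanh blocks, inputs with a density, and residual branches scaled by a small factor $\alpha$. For almost every label function, every local minimizer that does at least as well as the zero network has at most one active neuron at almost every depth. The ResNet applies the finitely many neurons of the optimal one-layer network in succession, each exactly once. The orders that occur are precisely the local optima of a linear ordering problem whose weights are given by Lie brackets of the neurons. In dimension at least three, every generic instance of that problem is realized by an open set of labels. Thus $2n$ neurons can produce $n!$ local minima of distinct costs, separated by barriers that persist in finite ResNets of large depth and any width.

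## 1 Introduction

When the depth and width of a ResNet tend to infinity, its parameters become a path of probability distributions $\rho_t$, indexed by the depth $t\in[0,1]$. Ding, Chen, Li, and Wright [1] justified this limit. They also showed that if the training flow converges, and its limit has full support at some depth, then the limit has zero loss. Their analysis uses a cost with a quadratic penalty whose coefficient vanishes as training proceeds. Here we hold the coefficient fixed and study the minimizers of that cost.

*How much of its infinite width does an optimal ResNet use, and how does it arrange its neurons along the depth?*

We answer this question when the residual branches are weak. To leading order the ResNet is then a one-layer network, whose cost is convex and does not depend on where a neuron is placed. At the next order, neurons at different depths interact by composition. We show that this interaction separates the neurons completely, so that only their order remains to be chosen. The proof has three ingredients: a second variation that forbids two neurons to alternate, a trace estimate showing that the one-layer optimum has finitely many neurons, and the complex poles of $\tanh$.

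Section 2 presents the model and a formal expansion, and Section 3 collects definitions. The main results are in Section 4, and the supporting estimates in Section 5. Proofs are in the appendices.

Three lines of earlier work bear on the question. The first concerns the landscape of mean-field ResNets. Without a penalty, and with universal blocks, local minimizers are global [2, 1]. Conditional and local convergence theorems for the training flow appear in [1, 3, 4], following the one-layer theory of [5]. A sufficiently strong quadratic penalty gives uniqueness of optimal controls for neural ODEs [6]. With an entropic penalty of any strength, Daudin and Delarue [7] prove that the global minimizer is generically unique and stable. Their minimizer is a Gibbs measure and so has full support.

The second line bounds the width of optimal networks. Representer theorems give about $n$ neurons for one layer and $n$ data points [8], and about $n^2$ per layer in deep networks [9, 10]. They give no bound when the inputs have a density. An $L^1$ penalty is known to switch off the late layers of a neural ODE [11]. ResNets of width one can approximate general functions [12] and the mean-field training dynamics [13]. These last two results show that width one is sufficient in a limit, whereas we show that optimality forces it.

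The third line is geometric control, where the role of Lie brackets in second-order conditions is classical [14, 15]. Our exchange argument is of this type. The expansion of a ResNet around a shallow network is the viewpoint of [16, 2]. The nondegeneracy that we need for the one-layer problem resembles a standard hypothesis in sparse recovery [17]. We prove it for almost every label, using the idea of degrees of freedom [18, 19]. To our knowledge, no earlier work classifies the local minimizers of a mean-field ResNet with weight decay or relates them to an ordering problem.

## 2 ResNet with weight decay

Write $\theta=(a,v)$, with $a\in\mathbb R^d$ and $v=(w,b)\in\mathbb R^{d+1}$, and let $f(z,\theta)=a\tanh(w\cdot z+b)$. The ResNet of depth $L$ and width $M$ is
$$z_{l+1}(x)=z_l(x)+\frac{\alpha}{ML}\sum_{m=1}^M f(z_l(x),\theta_{l,m}),\qquad z_0(x)=x.\tag{1}$$
Superscripts denote coordinates, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where $\mu$ is the law of $x$. The cost of $\Theta=\{\theta_{l,m}\}$ is
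$$E_\alpha(\Theta)=\frac12\Big\|\frac{z_L^1-x^1}{\alpha}-y\Big\|^2+\frac{\kappa}{ML}\sum_{l,m}|\theta_{l,m}|^2.\tag{2}$$
This is the regularized cost of [1] with activation $\alpha f$, measuring function $z^1/\alpha$, label $x^1/\alpha+y$, and $\kappa$ in place of $e^{-s}$. The network is asked to add the correction $\alpha y$ to the first coordinate. The weights remain of order one, so individual neurons are not linearized.

### 2.1 The mean-field limit and its expansion

In the limit, the parameter is a measure $\rho=\rho_t(d\theta)\,dt$ on $[0,1]\times\mathbb R^{2d+1}$, and the state solves
$$Z(t;x)=x+\alpha\int_{t'<t}f(Z(t';x),\theta)\,d\rho(t',\theta).\tag{3}$$
The output, second moment, and cost are
$$F_\alpha(\rho)=\int f^1(Z(t;\cdot),\theta)\,d\rho,\qquad \mathcal L(\rho)=\int|\theta|^2d\rho,\qquad E_\alpha(\rho)=\tfrac12\|F_\alpha(\rho)-y\|^2+\kappa\mathcal L(\rho).$$
Let $\bar\rho=\int_0^1\rho_t\,dt$ be the average over depth. Iterating (3) once gives, formally,
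$$F_\alpha(\rho)=F(\bar\rho)+\alpha\iint_{t'<t}k(\theta,\theta')\,d\rho(t,\theta)\,d\rho(t',\theta')+o(\alpha),\tag{4}$$
where
$$F(\nu)=\int f^1(\cdot,\theta)\,d\nu,\qquad k(\theta,\theta')=\nabla_zf^1(\cdot,\theta)\cdot f(\cdot,\theta').$$
The leading part of $E_\alpha(\rho)$ is therefore $J(\bar\rho)$, where
$$J(\nu)=\tfrac12\|F(\nu)-y\|^2+\kappa\int|\theta|^2d\nu$$
is the cost of the one-layer network. The arrangement in depth first enters through the second term of (4).

### 2.2 Contributions

- **Contribution 1.** For almost every label (Theorem 1) and small $\alpha$, local minimizers of bounded second moment use one neuron at a time, in a locally optimal order (Theorem 2). Conversely, every locally optimal order occurs (Theorem 3).
- **Contribution 2.** Every generic ordering problem arises from an open set of labels (Theorem 4). The resulting suboptimal minima are present in finite networks and are not removed by adding width (Theorem 5).

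## 3 Notations, assumptions, and definitions

**Assumption.** The probability measure $\mu$ has compact support and a Lebesgue density. Moreover $y\in L^2(\mu)$, $\kappa>0$, and $0<\alpha\le1$.

We often use
$$f(z,0)=0,\quad \partial_\theta f(z,0)=0,\quad f(z,-\theta)=f(z,\theta),\quad |f|\le|\theta|,\quad|\partial_zf|\le|\theta|^2.\tag{5}$$
Thus $\theta$ and $-\theta$ represent the same neuron, and $\theta=0$ is inactive.

Let $\mathcal X$ be the set of measures $\rho=\rho_t\,dt$ such that each $\rho_t$ is a probability measure and $\mathcal L(\rho)<\infty$. Put $\mathcal X_R=\{\mathcal L\le R\}$. *Local minimizer* refers to the metric
$$\mathrm d(\rho,\rho')^2=\int_0^1W_2^2(\rho_t,\rho_t')\,dt,$$
in which training is a gradient flow [4]. *Narrow* convergence means convergence against bounded continuous functions of $(t,\theta)$, and it is weaker than convergence in $\mathrm d$. A finite network defines $\rho^\Theta\in\mathcal X$ by $\rho^\Theta_t=\frac1M\sum_m\delta_{\theta_{l,m}}$ for $l\le Lt<l+1$.

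The functional $J$ is convex, and it has a minimizer by tightness and (5). All its minimizers have the same output $F^*$. We set
$$J^*=\min J,\qquad r=F^*-y,\qquad H(\theta)=\langle r,f^1(\cdot,\theta)\rangle+\kappa|\theta|^2,\qquad A=\operatorname{argmin}H.$$
We call $H$ the *potential* of the residual $r$. By convexity, $\nu$ minimizes $J$ if and only if it is carried by the minimum set of the potential of its own residual $F(\nu)-y$. Since $\|r\|\le\|y\|$ and $H(0)=0$, the set $A$ lies in the ball of radius $\|y\|/\kappa$.

**Definition 1.** The label $y$ is *regular* if the following hold.

1. The set $A\setminus\{0\}=\{\pm\theta_1,\dots,\pm\theta_N\}$ is finite, and $\nabla^2H$ is positive definite on $A$.
2. All minimizers of $J$ give the same mass $c_j$ to $\{\pm\theta_j\}$, and $c_j>0$.
3. With $K_{jl}=\langle r,k(\theta_j,\theta_l)\rangle$ and $W_{jl}=c_jc_l(K_{jl}-K_{lj})$, no nontrivial combination of $\{W_{jl}\}_{j<l}$ with coefficients in $\{-1,0,1\}$ vanishes.

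The difference $K_{jl}-K_{lj}$ pairs the residual with the first component of the Lie bracket of the two neurons. We leave aside the trivial case $N=0$.

**Definition 2.** The cost of an order $\pi$ of $\{1,\dots,N\}$ is
$$\Lambda(\pi)=\tfrac12\sum_jc_j^2K_{jj}+\sum_{l\text{ before }j}c_jc_lK_{jl}.$$
An order is *stable* if moving any one index to any other position strictly increases $\Lambda$.

Changing "$j$ before $l$" into "$l$ before $j$" adds $W_{jl}$ to $\Lambda$. Minimizing $\Lambda$ is therefore the linear ordering problem with weights $W$ [20]. For a regular label, distinct orders have distinct costs.

**Definition 3.** A measure $\rho\in\mathcal X$ is *$\epsilon$-serial with order $\pi$* if $[0,1]$ splits into intervals $I_1,\dots,I_N$, arranged in the order $\pi$, with continuous curves $\theta_j(t)$ such that, for almost every $t\in I_j$,
$$\operatorname{supp}\rho_t\subset\{0,\theta_j(t),-\theta_j(t)\},\qquad|\theta_j(t)-\theta_j|\le\epsilon,$$
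and $\int_{I_j}\rho_t(\{\pm\theta_j(t)\})\,dt$ is within $\epsilon$ of $c_j$.

The restriction on the support is exact. The tolerance $\epsilon$ applies only to the positions and masses of the neurons.

## 4 The landscape of the regularized cost

### 4.1 Almost every label is regular

Let $P_1,P_2,\dots$ be the orthonormal polynomials of $\mu$, listed by increasing degree.

**Theorem 1.** *Fix $y_0\in L^2(\mu)$, $\epsilon_0>0$, and $p\ge1$. If the $\xi_i$ are independent standard Gaussian variables, then*
$$y=y_0+\epsilon_0\sum_{i\ge1}i^{-p}\xi_iP_i$$
*is almost surely regular.*

The proof is in Appendix D. The perturbation of $y_0$ can be arbitrarily small.

### 4.2 Local minimizers are serial

**Theorem 2.** *Let $y$ be regular and let $R,\epsilon>0$. For all sufficiently small $\alpha$, every local minimizer $\rho$ of $E_\alpha$ with $\mathcal L(\rho)\le R$ is $\epsilon$-serial with a stable order $\pi$, and*
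$$|E_\alpha(\rho)-J^*-\alpha\Lambda(\pi)|\le\epsilon\alpha.$$
*If $0\notin A$, then $\rho$ gives no mass to the zero neuron.*

The proof is in Appendix B. The moment bound holds with $R=\|y\|^2/2\kappa$ whenever $\rho$ costs no more than the zero network. If $0\notin A$ and $N\ge2$, these minimizers jump in depth, so they lie outside the space of continuous paths used in [1].

**Theorem 3.** *Let $y$ be regular. There are $\delta,\gamma>0$ and narrowly continuous functions $\Pi_\pi$ on $\mathcal X$ such that the following hold for all sufficiently small $\alpha$ and every stable order $\pi$.*

1. *On $\{\Pi_\pi\ge1-\delta\}$, the cost $E_\alpha$ attains its minimum $e_\pi=J^*+\alpha\Lambda(\pi)+o(\alpha)$. Every point attaining it is a serial local minimizer with order $\pi$.*
2. *On $\{\Pi_\pi=1-\delta\}$, we have $E_\alpha\ge e_\pi+\gamma\alpha$.*

*Global minimizers of $E_\alpha$ exist. For small $\alpha$ they are serial, and their order is the unique minimizer of $\Lambda$.*

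The proof is in Appendix C.

**Remark.** A narrowly continuous descent path cannot leave the set $\{\Pi_\pi>1-\delta,\ E_\alpha<e_\pi+\gamma\alpha\}$. This set contains initializations that are continuous in depth and have full support at every depth: smooth a minimizer in $t$ and convolve it with a narrow Gaussian in $\theta$. If $\pi$ is stable but not optimal, gradient flow with fixed $\kappa$ from such an initialization stays bounded away from the optimal cost.

### 4.3 Every generic ordering problem occurs

**Theorem 4.** *Let $d\ge3$, let $\mu$ be uniform on the unit ball, and let $\kappa>0$. Let $W^0$ be an antisymmetric $N\times N$ matrix, $N\ge3$, that satisfies the nonvanishing condition in Definition 1. Then there is a nonempty open set of regular labels, each with exactly $N$ neurons, for which $\Lambda$ ranks all orders as the weights $W^0$ do.*

*In particular, for each $n\ge2$ there is a nonempty open set of labels with $2n$ neurons for which $E_\alpha$ has at least $n!$ local minimizers of distinct costs when $\alpha$ is small.*

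The proof is in Appendix E. These open sets contain polynomials, and they have positive probability under the law in Theorem 1.

### 4.4 Main result for finite-sized ResNet

**Theorem 5.** *In the setting of Theorem 3, fix a small $\alpha$ and let $\eta>0$. There is $L_0$ such that, for all $L\ge L_0$, all $M\ge1$, and every stable order $\pi$, the cost (2) has a local minimizer $\Theta^\pi$ with the following properties.*

1. *It minimizes (2) over $\{\Theta:\Pi_\pi(\rho^\Theta)>1-\delta\}$, and $|E_\alpha(\Theta^\pi)-e_\pi|\le\eta$.*
2. *Every continuous path from $\Theta^\pi$ that leaves this set reaches a cost of at least $e_\pi+\gamma\alpha-\eta$.*

*As $L\to\infty$, with $M$ arbitrary, every narrow limit point of $\rho^{\Theta^\pi}$ is serial with order $\pi$. Limit points of global minimizers of (2) are global minimizers on $\mathcal X$.*

The proof is in Appendix C. The differences in cost between these minima, and the lower bound on the barriers, are of order $\alpha$. They do not shrink as the network grows.

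## 5 Well-posedness and optimality conditions

For $\rho\in\mathcal X$, let $r_\rho=F_\alpha(\rho)-y$, and let $e_1$ be the first basis vector. Define the adjoint state and the potential at depth $t$ by
$$\partial_tq=-\alpha\Big(\int\partial_zf(Z,\theta)\,d\rho_t\Big)^{\!\top}q,\qquad q(1;x)=e_1,$$
$$H_t(\theta)=\langle r_\rho,\,q(t)\cdot f(Z(t),\theta)\rangle+\kappa|\theta|^2.$$
The following two lemmas are proved in Appendix A.

**Lemma 6.** *Fix $R>0$.*

(a) *For $\rho\in\mathcal X_R$, equation (3) has a unique solution, and pointwise*
$$|Z-x|+|q-e_1|+|F_\alpha(\rho)-F(\bar\rho)|\le C(R)\alpha.$$

(b) *The set $\mathcal X_R$ is narrowly compact. If $\rho^n\to\rho$ narrowly in $\mathcal X_R$, then $F_\alpha(\rho^n)\to F_\alpha(\rho)$ in $L^2(\mu)$ and $E_\alpha(\rho)\le\liminf E_\alpha(\rho^n)$. The same holds if $\rho^n=\rho^{\Theta^n}$, the depths tend to infinity, and the outputs and costs are computed from (1) and (2).*

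(c) *If $\alpha\to0$ and $\rho^\alpha\to\rho$ narrowly with $\mathcal L(\rho^\alpha)\to\mathcal L(\rho)$, then*
$$\frac{F_\alpha(\rho^\alpha)-F(\bar\rho^\alpha)}{\alpha}\to\iint_{t'<t}k(\theta,\theta')\,d\rho\,d\rho\quad\text{in }L^2(\mu).$$

**Lemma 7.** *Let $\rho\in\mathcal X_R$ be a local minimizer of $E_\alpha$. There is $C$, independent of $\alpha$ and $\rho$, such that the following hold.*

(a) *For some constant $h$, we have $H_t(\theta)\ge h$ for all $(t,\theta)$, with equality $\rho$-almost everywhere. Moreover $|\theta|\le C$ on the support of $\rho$.*

(b) *If $\nu=u\rho$, where $u$ is bounded, $\int u\,d\rho=0$, and $\int|u|\,d\rho\le4$, then*
$$\frac12\Big\|\int q\cdot f(Z,\theta)\,d\nu\Big\|^2+\alpha\iint_{t'<t}\langle r_\rho,k(\theta,\theta')\rangle\,d\nu\,d\nu\ge-C\alpha^2.\tag{6}$$

The constant in (6) does not depend on $\sup|u|$. The inequality therefore detects arbitrarily small amounts of mass, which is why the support condition in Theorem 2 is exact.

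## 6 Conclusion

With weight decay and weak residual branches, an optimal mean-field ResNet uses one neuron per layer. A convex problem selects the neurons, and a combinatorial problem selects their order. The second problem can have factorially many local minima, at every width.

The threshold on $\alpha$ depends on the label and is not explicit. Our results do not cover strong residual branches, or the vanishing penalty with which the flow in [1] is run. It also remains open which stable order gradient flow selects from a standard initialization.

## Appendix

Appendix A proves Lemmas 6 and 7. Appendix B proves Theorem 2 and contains the central argument. Appendix C proves Theorems 3 and 5. Appendices D and E prove Theorems 1 and 4.

## A Proof of Lemmas 6 and 7

**Proof of Lemma 6.** (a) By (5), the field $\int f(\cdot,\theta)\,d\rho_t$ has Lipschitz constant at most $\int|\theta|^2d\rho_t$, which is integrable in $t$. This gives existence and uniqueness. The Cauchy–Schwarz and Grönwall inequalities give
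$$|Z(t)-Z(t')|\le\alpha\sqrt{R|t-t'|},\qquad|q-e_1|\le e^{\alpha R}-1,\qquad|F_\alpha(\rho)-F(\bar\rho)|\le\alpha R^{3/2}.$$

(b) Compactness follows from tightness and the lower semicontinuity of $\mathcal L$. Fix $x$. The trajectories are equicontinuous, and $|\theta|$ is uniformly integrable on $\mathcal X_R$. Hence every uniform limit of trajectories solves (3) for $\rho$, and uniqueness identifies it. Bounded convergence gives convergence of the outputs in $L^2(\mu)$.

For finite networks, use the piecewise linear interpolation of (1). It satisfies (3) with $Z(\lfloor Lt'\rfloor/L)$ in the integrand, and the same argument applies.

(c) Fix $x$ and put $U^\alpha=(Z-x)/\alpha$. As in (b), $U^\alpha(t)\to\int_{t'<t}f(x,\theta')\,d\rho$ uniformly in $t$. The quotient in the statement equals
$$\int\!\!\int_0^1\nabla_zf^1\big(x+s\alpha U^\alpha(t),\theta\big)\cdot U^\alpha(t)\,ds\,d\rho^\alpha.$$
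The integrand converges locally uniformly and is bounded by $C|\theta|^2$. Convergence of the second moments makes $|\theta|^2$ uniformly integrable, so we may pass to the limit. Bounded convergence in $x$ completes the proof. ∎

**Proof of Lemma 7.** We first allow the mass of a layer to vary. Let $\tilde\rho=\tilde\rho_t\,dt$ be nonnegative with total mass one, and suppose that $m(t)=\tilde\rho_t(\mathbb R^{2d+1})\in[\frac12,2]$. Equation (3) and the cost still make sense. The change of depth variable $t\mapsto\int_0^tm$, together with the normalization $\tilde\rho_t/m(t)$, gives an element of $\mathcal X$ with the same cost.

We apply this to $\tilde\rho=\rho+s\nu$ in two cases. In the first, $\nu=\chi(t)\,dt\otimes\delta_\theta-\rho$ and $s\ge0$, where $\chi$ is a bounded probability density. In the second, $\nu=u\rho$ as in (b).

In both cases the resulting element of $\mathcal X$ tends to $\rho$ in $\mathrm d$ as $s\to0$. Indeed, the inequality $W_2^2(\nu_1,\nu_2)\le2\int|\theta|^2d|\nu_1-\nu_2|$ controls the change within each layer. The changes of depth variable are uniformly bi-Lipschitz and tend to the identity, so their effect vanishes, as one sees by approximating $t\mapsto\rho_t$ by step functions. Hence $E_\alpha(\rho+s\nu)\ge E_\alpha(\rho)$ for small admissible $s$.

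(a) The derivative of $E_\alpha(\rho+s\nu)$ at $s=0$ is $\int H_t(\theta)\,d\nu$. Put $h=\int H_t\,d\rho$. The first family of variations gives $\int\chi(t)H_t(\theta)\,dt\ge h$. By continuity, $H_t\ge h$ everywhere, and so equality holds $\rho$-almost everywhere. The support is bounded because $h\le H_t(0)=0$ and $H_t(\theta)\ge\kappa|\theta|^2-C|\theta|$.

(b) Expand $(Z-x)/\alpha=U_0+sU_1+s^2U_2+o(s^2)$. With $D=\int\partial_zf\,d\rho_t$ and zero initial values,
$$U_1'=\alpha DU_1+\int f\,d\nu_t,$$
$$U_2'=\alpha DU_2+\alpha\int\partial_zf\,U_1\,d\nu_t+\frac{\alpha^2}2\int\partial_z^2f[U_1,U_1]\,d\rho_t.$$
The first variation of the cost vanishes by (a). The coefficient of $s^2$ is therefore nonnegative, and it equals
$$\frac12\Big\|\int q\cdot f\,d\nu\Big\|^2+\alpha\Big\langle r_\rho,\int q\cdot\partial_zf\,U_1\,d\nu\Big\rangle+\frac{\alpha^2}2\Big\langle r_\rho,\int q\cdot\partial_z^2f[U_1,U_1]\,d\rho\Big\rangle.$$
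Since $\nu$ has bounded support and total variation at most 4, we have $U_1(t)=\int_{t'<t}f(x,\theta')\,d\nu+O(\alpha)$. Substituting this and Lemma 6(a) gives (6). ∎

## B Proof of Theorem 2

Take a sequence $\alpha\to0$ and local minimizers $\rho=\rho^\alpha\in\mathcal X_R$. It suffices to prove the conclusions eventually along a subsequence, so assume that $\rho\to\rho^0$ narrowly. By Lemma 7(a), all supports lie in one bounded set.

**Step 1: the neurons are close to those of the one-layer optimum.** By Lemma 6(a), $r_\rho\to F(\bar\rho^0)-y$. The functions $H_t$ converge in $C^2_{\rm loc}$, uniformly in $t$, to the potential of this residual. Passing to the limit in Lemma 7(a) shows that $\bar\rho^0$ is carried by the minimum set of that potential. Thus $\bar\rho^0$ minimizes $J$, and
$$r_\rho\to r,\qquad H_t\to H,\qquad h\to\min H.$$

Choose small disjoint balls around the points of $A$ on which $H$ is strongly convex. For small $\alpha$, each $H_t$ has exactly one critical point in each ball, and every solution of $H_t=h$ is one of these points. Denote the one near $\theta_j$ by $\theta_j(t)$. The one near $-\theta_j$ is $-\theta_j(t)$. If $0\in A$, the one near $0$ is exactly $0$, by (5).

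We have $\theta_j(t)\to\theta_j$ uniformly in $t$. The functions $Z$ and $q$ are Lipschitz in $t$ with constant $O(\alpha)$, and hence so is $\nabla H_t$ on bounded sets. Strong convexity gives
$$|\theta_j(t)-\theta_j(t')|\le C\alpha|t-t'|.\tag{7}$$
Put $\lambda_j(t)=\rho_t(\{\pm\theta_j(t)\})$. Then $\int_0^1\lambda_j\to c_j$. Any remaining mass is at $0$, and there is none if $0\notin A$.

**Step 2: two neurons cannot alternate.** Let $j\ne l$. Suppose that four disjoint intervals, listed from left to right, carry positive mass of $\lambda_j,\lambda_l,\lambda_j,\lambda_l$ respectively. Let $\nu_1,\dots,\nu_4$ be the corresponding parts of $\rho$, each normalized to mass one. Apply (6) to
$$\nu=\nu_1-\nu_3+\varsigma(\nu_2-\nu_4),\qquad\varsigma=\pm1.$$

By (7) and Lemma 6(a), the integrals of $q\cdot f$ against $\nu_1-\nu_3$ and $\nu_2-\nu_4$ are $O(\alpha)$. The first term of (6) is therefore $O(\alpha^2)$.

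Now compute the double integral, up to $o(1)$. The pairs involving only $j$ contribute $(\frac12+\frac12-1)K_{jj}=0$, and likewise for $l$. The mixed pairs $(2,1),(4,1),(3,2),(4,3)$, with the later interval written first, contribute
$$\varsigma(K_{lj}-K_{lj}-K_{jl}+K_{lj})=\varsigma(K_{lj}-K_{jl}).$$
Thus (6) gives $\varsigma(K_{lj}-K_{jl})\ge-o(1)$ for both signs, uniformly in the choice of intervals. Since $W_{jl}\neq0$, no such intervals exist when $\alpha$ is small.

**Step 3: a neuron cannot be interrupted.** The equations for $Z$ and $q$ give
$$\partial_t\big(q\cdot f(Z,\theta)\big)=\alpha\int q\cdot\big[\partial_zf(Z,\theta)f(Z,\theta')-\partial_zf(Z,\theta')f(Z,\theta)\big]\,d\rho_t(\theta').$$
Let $h_j(t)=H_t(\theta_j(t))$. Since $\theta_j(t)$ minimizes $H_t$ on its ball, $h_j(t)-h_j(t')$ lies between the values of $H_t-H_{t'}$ at $\theta_j(t)$ and at $\theta_j(t')$. Hence, uniformly in $t'<t$,
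$$h_j(t)-h_j(t')=\alpha\Big[\sum_l(K_{jl}-K_{lj})\int_{t'}^t\lambda_l+o(1)\Big].\tag{8}$$

Let $[t_j^-,t_j^+]$ be the smallest interval carrying $\lambda_j$. By Lemma 7(a) and continuity, $h_j(t_j^\pm)=h$. Let $S$ be the set of $l\ne j$ for which $\lambda_l$ has positive mass in $(t_j^-,t_j^+)$.

Every $l\in S$ has all its mass in this interval. To see this, note that $\lambda_j$ has mass arbitrarily close to both endpoints, so the pattern $j,l,j$ already occurs. Any mass of $\lambda_l$ outside would complete an alternation forbidden by Step 2.

Applying (8) between the two endpoints now gives $\sum_{l\in S}W_{jl}=o(1)$. By regularity, $S$ is empty for small $\alpha$. The intervals $(t_j^-,t_j^+)$ are therefore disjoint, and $\rho$ is $\epsilon$-serial. After passing to a subsequence, its order $\pi$ is fixed.

**Step 4: the order is stable.** Relabel so that $\pi=(1,\dots,N)$. For $i>j$, we have $h_j(t_i^+)\ge h=h_j(t_j^+)$. Equation (8) gives $\sum_{j<l\le i}W_{jl}\ge0$. For $i<j$, the inequality $h_j(t_i^-)\ge h_j(t_j^-)$ gives $\sum_{i\le l<j}W_{lj}\ge0$. These sums are the changes in $\Lambda$ when $j$ is moved to position $i$. They are nonzero by regularity, so $\pi$ is stable.

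**Step 5: the cost.** Let $\bar H$ be the potential of $F(\bar\rho)-y$. Convexity of $J$ and Lemma 7(a) give
$$0\le J(\bar\rho)-J^*\le\int\bar H\,d(\rho-\rho^0)\le\int(\bar H-H_t)\,d(\rho-\rho^0).$$
The functions $(\bar H-H_t)/\alpha$ are uniformly bounded and Lipschitz in $(t,\theta)$ on bounded sets. The right side is therefore $o(\alpha)$.

The limit $\rho^0$ places the neurons $\theta_j$, with masses $c_j$, in the order $\pi$. Lemma 6(c) now gives $E_\alpha(\rho)=J^*+\alpha\Lambda(\pi)+o(\alpha)$. ∎

## C Proof of Theorems 3 and 5

We first show that a stable order is also better than any nearby mixture of orders.

**Lemma 8.** *Let $\pi$ be stable and let $\delta>0$ be small enough. Let $T_1,\dots,T_N$ be independent random variables with densities, and let $\hat\pi$ be their order. If $0<\mathbb P(\hat\pi\ne\pi)\le\delta$, then $\mathbb E\Lambda(\hat\pi)>\Lambda(\pi)$.*

**Proof.** Take $\pi=(1,\dots,N)$ and put $X=\Lambda(\hat\pi)-\Lambda(\pi)$, so that $|X|\le C$. Let $\ell>0$ be the least increase of $\Lambda$ caused by moving one index.

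Let $m_j$ be a median of $T_j$, with $m_0=-\infty$ and $m_{N+1}=\infty$. If $\delta<\frac14$, independence forces $m_1<\dots<m_N$. Call $j$ *far* if $T_j\notin(m_{j-1},m_{j+1})$, and let $p_j$ be the probability of this event. Independence gives $p_j\le4\delta$. Put $\bar p=\sum_jp_j$, and distinguish three cases.

- *No index is far.* Only adjacent indices can be inverted, and each such inversion adds at least $\ell$. So $X\ge\ell\,\mathbf 1_{\hat\pi\ne\pi}$.
- *Only $j$ is far.* Condition on $T_j$, and suppose that $T_j\ge m_{j+1}$, the other side being symmetric. The remaining indices are out of order with probability at most $\delta$. When they are in order, $X\ge0$, and $X\ge\ell$ if also $T_{j+1}<m_{j+1}$. This case contributes at least $p_j[\ell(\frac12-\delta-\bar p)-C\delta]$ to $\mathbb EX$.
- *At least two indices are far.* This has probability at most $\bar p^2$.

Adding the contributions,
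$$\mathbb EX\ge\ell\,\mathbb P(\text{no index is far},\ \hat\pi\ne\pi)+\bar p\,\big[\ell(\tfrac12-\delta-\bar p)-C\delta-C\bar p\big].$$
Since $\bar p\le4N\delta$, the bracket is positive for small $\delta$. The second term is then positive if $\bar p>0$, and the first is positive if $\bar p=0$. ∎

**Proof of Theorem 3.** Choose $\delta$ that works in Lemma 8 for every stable order. Let $\chi_j$ be a bounded continuous function equal to $1$ near $\pm\theta_j$ and to $0$ near the other points of $A\cup\{0\}$. Define
$$\Pi_\pi(\rho)=\int\mathbf 1\{t_1,\dots,t_N\text{ are in the order }\pi\}\prod_{j=1}^N\frac{\chi_j(\vartheta_j)}{c_j}\,d\rho(t_j,\vartheta_j).$$
This is narrowly continuous, because the discontinuities of the indicator have Lebesgue measure zero.

Suppose that $\bar\rho$ minimizes $J$, and let the $T_j$ be independent with densities $\rho_t(\{\pm\theta_j\})/c_j$. Then
$$\Pi_\pi(\rho)=\mathbb P(\hat\pi=\pi),\qquad\iint_{t'<t}\langle r,k(\theta,\theta')\rangle\,d\rho\,d\rho=\mathbb E\Lambda(\hat\pi).\tag{9}$$
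In particular, let $\rho^\pi$ apply each $\theta_j$ for time $c_j$ in the order $\pi$, and the zero neuron for any remaining time. Then $\Pi_\pi(\rho^\pi)=1$, and Lemma 6(c) gives
$$E_\alpha(\rho^\pi)=J^*+\alpha\Lambda(\pi)+o(\alpha).\tag{10}$$

We claim that, for some $\gamma>0$ and all small $\alpha$,
$$E_\alpha\ge J^*+\alpha(\Lambda(\pi)+2\gamma)\quad\text{on }\{\Pi_\pi=1-\delta\}.$$
Otherwise there are $\alpha\to0$ and $\rho^\alpha$ in this set with $E_\alpha(\rho^\alpha)\le J^*+\alpha\Lambda(\pi)+o(\alpha)$. Their second moments are bounded, so a subsequence converges narrowly to some $\rho$.

By Lemma 6(a), $J(\bar\rho^\alpha)\to J^*$. The loss term of $J$ converges and $\mathcal L$ is lower semicontinuous. Hence $\bar\rho$ minimizes $J$ and $\mathcal L(\rho^\alpha)\to\mathcal L(\rho)$. Lemma 6(c) and (9) give
$$E_\alpha(\rho^\alpha)\ge J^*+\alpha\,\mathbb E\Lambda(\hat\pi)+o(\alpha),\qquad\mathbb P(\hat\pi\ne\pi)=\delta.$$
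This contradicts Lemma 8 and proves the claim.

By Lemma 6(b), the minimum $e_\pi$ is attained. The claim and (10) give part 2. They also show that every point attaining $e_\pi$ lies in the open set $\{\Pi_\pi>1-\delta\}$, so it is a local minimizer. It is serial by Theorem 2. Its order is $\pi$, since any other order would give $\Pi_\pi=0$. Theorem 2 also gives the expansion of $e_\pi$.

Global minimizers exist by Lemma 6(b), and Theorem 2 applies to them. Comparing their cost with (10) for the best order identifies their order. ∎

**Proof of Theorem 5.** By Lemma 6(b), any sequence of networks with $L\to\infty$ and bounded cost has a subsequence with $\rho^\Theta\to\rho$ and $E_\alpha(\rho)\le\liminf E_\alpha(\Theta)$. This holds for any choice of widths. Hence, for large $L$ and uniformly in $M$, the cost (2) is at least $e_\pi-\eta$ on $\{\Pi_\pi\ge1-\delta\}$, and at least $e_\pi+\gamma\alpha-\eta$ on $\{\Pi_\pi=1-\delta\}$.

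Conversely, let $\rho\in\mathcal X$ have bounded support. Draw $\vartheta_l$ independently from $L\int_{l/L}^{(l+1)/L}\rho_t\,dt$, and set $\theta_{l,m}=\vartheta_l$ for every $m$. By the law of large numbers, some realizations satisfy $\rho^\Theta\to\rho$ narrowly. Their costs do not depend on $M$, and they converge to $E_\alpha(\rho)$.

Apply this to a point attaining $e_\pi$, assuming without loss of generality that $\eta<\gamma\alpha/2$. For large $L$, the minimum of the coercive function (2) over $\{\Pi_\pi\ge1-\delta\}$ is within $\eta$ of $e_\pi$. It cannot be attained where $\Pi_\pi=1-\delta$. This gives $\Theta^\pi$ and parts 1 and 2.

The same two bounds show that every limit point of $\rho^{\Theta^\pi}$ attains $e_\pi$, so it is serial with order $\pi$. Applied without the constraint, they give the assertion about global minimizers. ∎

## D Proof of Theorem 1

Write $\sigma=\tanh$ and $\tilde x=(x,1)$. We abbreviate $\sigma(v_j\cdot\tilde x)$ to $\sigma_j$, and define $\sigma_j'$ and $\sigma_j''$ in the same way.

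### D.1 Linear independence

**Lemma 9.** *Suppose that $w_j\ne0$ for all $j$, and that $v_j\ne\pm v_l$ for $j\ne l$.*

(a) *The functions $\sigma_j$, together with the components of $\tilde x$ and of the $\sigma_j'\tilde x$, are linearly independent in $L^2(\mu)$.*

(b) *Suppose also that the $w_j^1$ are rationally independent and the ratios $b_j/w_j^1$ are distinct. Then the family stays independent after adding either of the following:*

- *the components of $\sigma_j''\,(\omega\cdot\tilde x)\tilde x$, for one $j$ and one $\omega\ne0$;*
- *the single function $\sum_{j\ne l}\Gamma_{jl}\sigma_j'\sigma_l$, where not all $\Gamma_{jl}$ vanish.*

**Proof.** A linear relation holds on a set of positive Lebesgue measure, so it extends to an identity of meromorphic functions on $\mathbb C^d$. The functions $\sigma_j,\sigma_j',\sigma_j''$ have poles of orders $1,2,3$ along the hyperplanes
$$\Sigma_{j,n}=\{v_j\cdot\tilde x=i\pi(n+\tfrac12)\},\qquad n\in\mathbb Z.$$

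(a) Among the neurons occurring in a relation, choose $j$ with $|v_j|$ largest. If $\Sigma_{j,0}$ or $\Sigma_{j,-1}$ were polar for another such neuron $l$, then $v_l$ would be an odd multiple of $v_j$, which is excluded. The affine coefficient of $\sigma_j'$ thus vanishes on two distinct parallel hyperplanes, so it is zero. The coefficient of $\sigma_j$ is then zero as well. Hence no neuron occurs, and the relation is trivial.

(b) No two neurons now share a polar hyperplane. In the first case, the polynomial coefficient of $\sigma_j''$ vanishes on every $\Sigma_{j,n}$. It is therefore zero, and (a) applies.

In the second case, suppose that the new function is in the span of the others, and choose a nonzero row $j$ of $\Gamma$. Restrict to the line $x=se_1$, and let $s_n=(i\pi(n+\frac12)-b_j)/w_j^1$. Comparing double poles at $s_n$ shows that
$$\sum_{l\ne j}\Gamma_{jl}\tanh\Big(\beta_l+i\pi(n+\tfrac12)\frac{w_l^1}{w_j^1}\Big),\qquad\beta_l=b_l-\frac{b_jw_l^1}{w_j^1}\ne0,$$
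is an affine function of $s_n$. It is bounded in $n$, so it is constant. By Kronecker's theorem, the phases are dense in $(\mathbb R/\pi\mathbb Z)^{N-1}$. Thus $\sum_{l\neq j}\Gamma_{jl}\tanh(\beta_l+i\phi_l)$ is constant in each $\phi_l$. The row is zero, a contradiction. ∎

### D.2 Finitely many neurons

We use a theorem of Phelps [21]: a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure.

Adding the optimality conditions of $J$ for two labels gives
$$\|F^*(y)-F^*(y')\|^2\le\langle F^*(y)-F^*(y'),\,y-y'\rangle.\tag{11}$$
So $F^*$ is 1-Lipschitz. Almost surely it has a derivative $D$ at $y$, and $\|Du\|^2\le\langle Du,u\rangle$ for all $u$.

When $\|y\|\le R$, the function $F^*(y)$ is an average of neurons with $|\theta|\le R/\kappa$. Each of its derivatives in $x$ is then bounded uniformly. Jackson's theorem on polynomial approximation gives $|\langle F^*(y),P_i\rangle|\le C_Ri^{-p-2}$.

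Condition on all coordinates of $y$ except the $i$th. That coordinate has density at most $i^p/\epsilon_0$, and $\langle F^*,P_i\rangle$ is a nondecreasing Lipschitz function of it. Integrating the derivative of this function over the interval where $\|y\|\le R$ gives
$$\mathbb E\big[\mathbf 1_{\|y\|\le R}\,\langle DP_i,P_i\rangle\big]\le2C_R\,\epsilon_0^{-1}i^{-2}.$$
Hence $\sum_i\|DP_i\|^2<\infty$ almost surely. The operator $D$ is compact, so its fixed space is finite-dimensional.

Let $\nu$ minimize $J$, let $\theta\in A$, and put $u=f^1(\cdot,\theta)-F^*(y)$. For $0\le s\le1$, the measure $(1-s)\nu+s\delta_\theta$ has residual $r$ for the label $y+su$. It is carried by $A$, so it is optimal for that label. Thus $Du=u$, and the functions $\{f^1(\cdot,\theta):\theta\in A\}$ span a finite-dimensional space.

On $A$ we have $a=-\langle r,\sigma(v\cdot\tilde x)\rangle e_1/2\kappa$, so $v$ determines $\theta$. Also $a\ne0$ unless $\theta=0$. By Lemma 9(a), only finitely many points of $A$ have $w\ne0$.

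For $w=0$, minimizing $H$ over $a$ leaves $\kappa b^2-\langle r,1\rangle^2\sigma(b)^2/4\kappa$. Since $s\mapsto\tanh^2\sqrt s$ is strictly concave, a unique value of $b^2$ minimizes this expression. Thus $A\cap\{w=0\}$ is empty, or $\{0\}$, or one nonzero pair. In particular, $A$ is almost surely finite.

### D.3 Nondegeneracy

We use Bulinskaya's lemma [22, Proposition 6.11]. A $C^1$ random field from an $n$-dimensional manifold to a Euclidean space of larger dimension almost surely has no zero, provided its values have locally uniformly bounded densities. In particular, consider equations that prescribe the products of $y$ with linearly independent functions, where the functions and prescribed values depend smoothly on a parameter. If there are more equations than parameters, then almost surely there is no solution.

Choose signs so that $\theta_j=(a_je_1,v_j)$ with $a_j>0$. Put $\tau=-\min H/\kappa\ge0$, and let $c_j\ge0$ be the masses given by a minimizer of $J$. The conditions $\nabla H(\theta_j)=0$ and $H(\theta_j)=-\kappa\tau$ read
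$$\langle r,\sigma_j\rangle=-2\kappa a_j,\qquad\langle r,\sigma_j'\tilde x\rangle=-\frac{2\kappa v_j}{a_j},\tag{12}$$
where
$$a_j=\sqrt{|v_j|^2+\tau},\qquad r=\sum_lc_la_l\sigma_l-y.$$
Either $\tau=0$, or $\tau>0$ and $\sum_jc_j=1$. In both cases, (12) consists of $N(d+2)$ equations, and the parameter $(v,c,\tau)$ ranges over a manifold of dimension $N(d+2)$. We exclude the following events for each $N$.

*A nonzero constant neuron.* Suppose that $w_N=0$. By Section D.2, $\tau>0$ and all other $w_j$ are nonzero. Equations (12) give $a_N^2=b_N\sigma(b_N)/\sigma'(b_N)$, so $\tau$ is a function of $b_N$. There remain $(N-1)(d+2)+1$ parameters. The equations for $j<N$, together with those prescribing $\langle r,1\rangle$ and $\langle r,x^1\rangle$, number one more. Their test functions are independent by Lemma 9(a), so this event is null.

From now on all $w_j$ are nonzero. The test functions in (12) are then independent, and $F^*$ determines the $c_j$.

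*Special parameters.* Each of the conditions $c_j=0$, $\sum_jn_jw_j^1=0$ with $n\in\mathbb Z^N\setminus\{0\}$, and $b_jw_l^1=b_lw_j^1$ with $j\neq l$, confines the parameter to finitely many manifolds of lower dimension. These events are null. Part 2 of Definition 1 therefore holds, and Lemma 9(b) is available.

*A singular Hessian.* If $\nabla^2H(\theta_j)$ is singular, so is its Schur complement in the variable $v$. For some unit vector $\omega\in\mathbb R^{d+1}$,
$$a_j\langle r,\sigma_j''\,(\omega\cdot\tilde x)\tilde x\rangle+2\kappa\omega-\frac{2\kappa(v_j\cdot\omega)v_j}{a_j^2}=0.$$
If $0\in A$ and $\nabla^2H(0)$ is singular, then $\langle r,\tilde x\rangle=2\kappa\omega$ for a unit vector $\omega$. Each case adds $d$ parameters and $d+1$ equations, which are independent by Lemma 9. Both events are null, so part 1 holds.

*A relation among the weights.* A nontrivial combination of the $W_{jl}$, $j<l$, has the form
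$$\Big\langle r,\sum_{j\ne l}\Gamma_{jl}\sigma_j'\sigma_l\Big\rangle,\qquad\Gamma_{jl}=n_{jl}\,c_jc_la_ja_lw_j^1,$$
where $(n_{jl})$ is antisymmetric and nonzero. Its vanishing adds one equation and no parameter. By Lemma 9(b), each of the finitely many relations in part 3 is a null event. ∎

## E Proof of Theorem 4

We construct a residual with $N$ optimal neurons for which $K$ is symmetric. A small perturbation then prescribes $W$.

**Step 1: a symmetric configuration.** Let the dihedral group of order $2N$ act on $(x^2,x^3)$ and on $(w^2,w^3)$. Let $(\varrho,\phi)$ be polar coordinates for $(w^2,w^3)$, and start from the invariant residual
$$r_0(x)=C_0\,x^1\operatorname{Re}(x^2+ix^3)^N.$$
Since $\mu$ is invariant under rotations and reflections, $G_0(v)=\langle r_0,\sigma(v\cdot\tilde x)\rangle$ is $\cos N\phi$ times a function independent of $\phi$. It vanishes when $\varrho=0$ or $w^1=0$. It is not identically zero, because tanh neurons span a dense subspace [23].

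For large $C_0$, the potential of $r_0$ has a negative minimum. At each of its minimizers,
$$a^1\ne0,\qquad w^1\ne0,\qquad\varrho>0,\qquad\phi\in\tfrac{\pi}{N}\mathbb Z,\qquad\partial_\phi^2H>0,\tag{13}$$
where the last inequality follows from $\partial_\phi^2H=-N^2a^1G_0$.

These properties persist for every invariant $r$ near $r_0$. Indeed, the minimizers stay near the original compact minimum set. There the potential is strictly convex in $\phi$, and it is even about each multiple of $\pi/N$.

Restrict the potential to the manifold defined by the first four conditions in (13). At any point of it, the gradient in the remaining coordinates of $(a^1,v)$ can be changed arbitrarily by an invariant change of $r$. To do so, prescribe equivariant values of $\langle r,\sigma(v\cdot\tilde x)\rangle$ and its gradient on the orbit of $v$, and then average over the group. Lemma 9(a) permits this,  because the $N$ points of the orbit share the same $w^1\ne0$ and so no two are opposite. The other coordinates of $a$ enter only through the penalty.

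By the parametric transversality theorem [24], there is an invariant $r$ near $r_0$ for which the restricted potential has only nondegenerate critical points. The mixed derivatives involving $\phi$ vanish by evenness. All minimizers of the full potential are therefore nondegenerate, and there are finitely many.

Let $\theta_1,\dots,\theta_N$ be the orbit of one of them. Any two of its points are exchanged by a reflection in the group. Consequently
$$K_{jl}=(a^1)^2w^1\langle r,\sigma_j'\sigma_l\rangle$$
is symmetric in $j$ and $l$.

**Step 2: prescribing the brackets.** We claim that the following functions are linearly independent:

- $\sigma_j$ and the components of $\sigma_j'\tilde x$, for $j\le N$;
- $\sigma(v\cdot\tilde x)$, for one representative of each other pair of minimizers;
- $\sigma_j'\sigma_l-\sigma_l'\sigma_j$, for $j<l\le N$.

Any three of $w_1,\dots,w_N$ are linearly independent, because their first three coordinates lie on a circle in a plane that misses the origin. Consider a relation, and write its last group of terms as $\sum_{j\ne l}\Gamma_{jl}\sigma_j'\sigma_l$. Comparing double poles along $\Sigma_{j,0}$ shows that $\sum_{l\ne j}\Gamma_{jl}\sigma_l$ is affine on $\Sigma_{j,0}$. Only the $l$th term of this sum has a pole along $\Sigma_{j,0}\cap\Sigma_{l,0}$, so $\Gamma_{jl}=0$. Lemma 9(a) then proves the claim.

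We can therefore choose $u\in L^2(\mu)$ with three properties. It is orthogonal to the first group. It satisfies $\langle u,f^1(\cdot,\theta)\rangle=1$ at each of the other minimizers. Finally,
$$\langle u,\,k(\theta_j,\theta_l)-k(\theta_l,\theta_j)\rangle=N^2W^0_{jl}.$$

Replace $r$ by $r+su$, with $s>0$ small. The value and gradient of the potential at $\pm\theta_j$ are unchanged. Near each of the other minimizers, its least value rises by $s+O(s^2)$. The new minimum set is thus exactly $\{\pm\theta_1,\dots,\pm\theta_N\}$, and it is nondegenerate.

Set $\nu=\frac1N\sum_j\delta_{\theta_j}$ and $y=F(\nu)-(r+su)$. Then $\nu$ minimizes $J$, and its masses are unique by Lemma 9(a). The label $y$ is regular, with $W=sW^0$.

**Step 3: nearby labels.** By (11), the optimal residual depends continuously on the label. For $y'$ near $y$, the potential has at most one minimizer near each $\pm\theta_j$ and none elsewhere, and these minimizers are nondegenerate. By compactness, optimal measures for $y'$ accumulate only at optimal measures for $y$. Each of the $N$ pairs is therefore present, with mass close to $1/N$. The matrix $W$ varies continuously, so the signs of its finitely many $\{-1,0,1\}$-combinations are unchanged. This proves the first assertion.

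**Step 4: factorially many stable orders.** Use the indices $1,1',\dots,n,n'$, and set
$$W^0_{i,i'}=n,\qquad W^0_{i',l}=1\ \ (l\ne i),\qquad W^0_{i,l}=W^0_{i',l'}=0,$$
extended by antisymmetry. Arrange the adjacent pairs $(i,i')$ in any of the $n!$ possible ways.

Moving an index across its partner adds $n$ to the cost, and all further crossings recover at most $n-1$. Moving it away from its partner adds $1$ at the first crossing, and a nonnegative amount at each later crossing. Every move therefore adds at least $1$, so all these orders are stable.

They remain stable after a small perturbation of $W^0$ that enforces the nonvanishing condition, and their costs are then distinct. The first assertion and Theorem 3 complete the proof. ∎
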